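# Dynamic Matching against Coalitions that Rotate Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja and van der Schaar match $N$ patient workers permanently to $N$ clients and show, under a monotonicity assumption, that no coalition gains by leaving. We ask what stability requires when defectors may rotate tasks among themselves. We keep the fixed payment rule, assume that every worker profits from every task, and allow idle slots. An outcome is *$c$-stable* if no coalition can raise the long-run utility of all its members by a factor greater than $c$. Permanent matchings guarantee no finite $c$. Alternating between two matchings guarantees $c=2$, which is optimal for period two. Every $c<5/4$ requires a period polynomial in $N$ in the worst case, and for small fixed $\varepsilon$ the optimal worst-case period for $c=1+\varepsilon$ is $N^{1-\Theta(\varepsilon)}$. These bounds concern a planner who knows the utilities. For hidden costs and efforts, we construct a dominant-strategy mechanism that is $O(\log^2N)$-stable, and we show that no such mechanism is always exactly stable.

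## I. Introduction

**Motivation.** The model of [1] separates *long-term* matching rules, which settle on one matching, from *short-term* rules, which never settle. It analyzes only the former. Its FILI mechanism tries each worker on each task, collects the workers' rankings, and then keeps the Gale–Shapley (G-S) matching forever.

Agents who leave the platform have no reason to settle. Payments are fixed, but a group can still trade favors over time: a worker serves a client who needs her in some slots and gets a task she likes in others. The planner may have to rotate as well to prevent such departures. How much rotation is needed? Can it be arranged without tempting workers to hide their abilities?

**Problem overview and contributions.** We study markets in which every pairing is profitable. Defectors may use any schedule, and we measure instability by the factor that all of them can gain.

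a. *The length of the rotation.* The best guarantee is unbounded for period one and exactly $2$ for period two. One might expect it to approach $1$ as the period grows, but no period independent of $N$ guarantees a factor below $5/4$. For factor $1+\varepsilon$ with $\varepsilon\le1/8$, the optimal worst-case period lies between $\Omega_\varepsilon(N^{1-26\varepsilon})$ and $O_\varepsilon(N^{1/(1+2\varepsilon)})$.

b. *Incentives.* We change the last phase of FILI and obtain an $O(\log^2N)$-stable mechanism. Maximum effort and truthful ranking remain dominant. No dominant-strategy mechanism guarantees a factor arbitrarily close to $1$.

**Prior work.** Table I in the Appendix compares the closest works. Damiano and Lam [2] study the core of repeated marriage markets, and it is known from this literature that deviations to sequences of matchings can upset a stable matching. With unrestricted time shares, a core allocation exists by Scarf's theorem [3], and Manjunath [4] obtains one from a price equilibrium. Rounding such an allocation gives factor $1+\varepsilon$ with period $O(N/\varepsilon)$. We know of no earlier sublinear bound, and of no lower bound on the period of an approximate core allocation.

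Caragiannis et al. [5] study fractional matchings with cardinal utilities and show that stable ones can need linearly many matchings. Only pairs may deviate in their model, so a single G-S matching is always stable. The same holds for the stability notion of Gudmundsson [6], who combines periodic sequences of matchings with a weak form of strategy-proofness. Bailey [7] studies agents who deliberately lower their standing in a static G-S market.

Several of our tools are borrowed. The period-two construction is the path-growing procedure of Drake and Hougardy [8], analyzed as one analyzes top trading cycles [9]. The sublinear bound uses a variant of the equilibrium in [4], followed by rounding in the spirit of Nguyen and Vohra [10]. The mechanism uses random sampling to protect incentives, as in [11], and an exchange identity of the kind in [12].

## II. Rotation mechanism design

### A. Model and problem formulation

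**Workers, clients and payments.** There are $N$ workers and $N$ clients, and we identify each client with her task. If worker $i$ exerts effort $e\in\{0,\delta,\dots,e^{max}_{ix}\}$ on task $x$, her output is $W=\boldsymbol F(i,x)e$ and her cost is $\boldsymbol C(i,x)e^2$. The client earns $g(x)W$ and pays $\alpha g(x)W^2$, where $\alpha\le 1/(2W^{max})$ and $W^{max}$ bounds all outputs. The planner observes outputs, but not efforts or costs. A worker observes only her own assignments, actions, payments and costs. Long-run utilities are limits of means.

**Assumption A (Every pairing is profitable).** $\alpha\boldsymbol F(i,x)^2g(x)>\boldsymbol C(i,x)$ for all $i,x$.

All markets in this paper satisfy Assumption A. It holds, for instance, when all tasks are of high quality in the sense of [1]. It makes the stage utilities of both partners increasing in effort. We write $u(a,b)>0$ for the stage utility of agent $a$, worker or client, when she is paired with $b$ and effort is maximal.

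**Plans and rotations.** Unlike [1], we allow agents to be idle in a slot. A *plan* $z$ gives each worker–client pair a time share $z(a,b)=z(b,a)\ge0$, with $\sum_bz(a,b)\le1$ for every agent $a$. At maximum effort, it yields the long-run utilities

$$U_a(z)=\sum_b z(a,b)\,u(a,b).$$

A *$k$-rotation* repeats a list of $k$ matchings. By König's edge-coloring theorem, a plan $z$ is a $k$-rotation exactly when $kz$ is integral. The realized utilities under a long-term matching rule are at most those of a $1$-rotation.

**Definition 1 (Long-run $c$-stability).** Let $c\ge1$. A nonempty set $\mathcal X$ of agents *$c$-blocks* $z$ if some plan $z'$ using only pairs inside $\mathcal X$ satisfies $U_a(z')>c\,U_a(z)$ for all $a\in\mathcal X$. A plan is *$c$-stable* if no set $c$-blocks it.

The inequalities are strict, so $z'$ can always be taken to be periodic. We do not limit its period.

The monotonicity assumption of [1] (Assumption 1 there) makes FILI $1$-stable in this sense. Under it, $u(i,x)$ and $u(x,i)$ order the workers identically for each $x$. In any coalition, the pair maximizing $u(i,x)$ are then each other's favorites, and G-S already gives one of them a partner at least as good. We drop that assumption.

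**Planner's problem.** Let $\mathrm{Per}(N,c)$ be the least $k$ such that every market with $N$ workers has a $c$-stable rotation of period at most $k$. We first estimate $\mathrm{Per}(N,c)$. We then consider a planner who must learn from strategic workers.

### B. The period of a stable rotation

All proofs are in the Appendix.

**Theorem 1 (Short rotations).**

1. Every market satisfying Assumption A has a $2$-stable $2$-rotation.
2. Let $k\ge1$ and $1\le c<k/(k-1)$, with $c$ arbitrarily large if $k=1$. Some market satisfying Assumption A, with $N=2k+4$, has no $c$-stable $k$-rotation.

Thus no long-term matching rule has a finite guarantee, even with six workers and full information. Factors near $1$ are attainable with a sublinear period.

**Theorem 2 (A sublinear period suffices).** Under Assumption A, for every fixed $\varepsilon\in(0,1)$,
$$\mathrm{Per}(N,1+\varepsilon)=O_\varepsilon\big(N^{1/(1+2\varepsilon)}\big).$$

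The bound $k/(k-1)$ in Theorem 1 suggests that a period of about $1/\varepsilon$ might be enough. The next theorem rules this out.

**Theorem 3 (A polynomial period is necessary).** For every $\varepsilon\in(0,1/4)$ there is $\theta(\varepsilon)>0$ with the following property. For all large $N$, there is a market satisfying Assumption A in which every $(1+\varepsilon)$-stable plan gives some agent $\Omega_\varepsilon(N^{\theta(\varepsilon)})$ distinct partners. Hence
$$\mathrm{Per}(N,1+\varepsilon)=\Omega_\varepsilon\big(N^{\theta(\varepsilon)}\big).$$
For $\varepsilon\le1/8$, we have $\theta(\varepsilon)\ge1-26\varepsilon$.

The hard market is a ladder in which each layer wants time with the layer below. The bottom layer is large and can be bought with tiny shares of time with the top layer. A coalition can therefore pass favors all the way up. A short rotation pays too few bottom agents to do the same.

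### C. Proposed mechanism and its properties

The rotation of Theorem 1 assigns a worker to whichever client selects her. She might underperform for that client in order to be selected by another. The *serve or pick* (SOP) mechanism removes such incentives.

For sets $\mathcal B$ of workers and $\mathcal T$ of tasks, let $M(\mathcal B,\mathcal T)$ be the set of workers matched by worker-proposing G-S between them. We write $\mathcal B+j$ for $\mathcal B\cup\{j\}$. Put $L=\lceil\log_2N\rceil+2$ and $q=1/(8L)$.

**Matching rule.**

1. **Assessment phase.** As in FILI, each worker performs each task once, on a fixed schedule. Each task ranks workers by output, with ties broken by index.
2. **Reporting phase.** Each worker submits a strict ranking of all tasks.
3. **Operational phase.** The planner runs the rotation defined by the following lottery.

**The lottery.** There are $2L$ disjoint groups: *servers* $\mathcal B_1,\dots,\mathcal B_L$ and *pickers* $\mathcal P_1,\dots,\mathcal P_L$. Each worker independently joins each given group with probability $q$, and no group with probability $3/4$. Let $\mathcal T_1$ contain all tasks. Round $\ell=1,\dots,L$ has three steps.

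- *Serve.* Run G-S between $\mathcal B_\ell$ and $\mathcal T_\ell$. Each matched worker gets a ticket for her task.
- *Pick.* Let $\mathcal J_\ell=\{j\in\mathcal P_\ell: j\in M(\mathcal B_\ell+j,\mathcal T_\ell)\}$ be the eligible pickers. In index order, each gets a ticket for her favorite task, out of all $N$, that has been picked fewer than twice in this round.
- *Update.* Draw $\tau_\ell\in\{1,2\}$ uniformly and independently. Let $\mathcal T_{\ell+1}$ consist of the tasks picked at least $\tau_\ell$ times in this round.

A ticket stands for one slot. Each worker has at most one ticket and each task at most $3L$, so all tickets fit in a block of $3L$ slots. The planner cycles through the blocks of all lottery outcomes in proportion to their rational probabilities. Drawing a fresh outcome for each block gives the same time shares almost surely and takes polynomial time per block.

Under Assumption A, the MTBB strategy of [1] exerts maximum effort in every slot and ranks tasks truthfully.

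**Theorem 4 (Dominance and stability).** Under Assumption A, MTBB is a weakly dominant strategy for every worker in SOP. When all workers follow it, the outcome is $96L^2$-stable.

The uniform rotation also has dominant strategies, but guarantees only a factor linear in $N$. Some loss of stability is unavoidable.

**Theorem 5 (Exact stability is not implementable).** There is $c_0>1$ such that no mechanism has dominant strategies whose outcome is $c_0$-stable in every market with $N=12$ satisfying Assumption A.

## III. Numerical Example

Take workers $1,2$ and clients $y_1,y_2$. In the ring $1\to y_1\to2\to y_2\to1$, each agent values the next at $10$. Each also has her own outside partner, and the two value each other at $1$. All remaining values are $0.1$.

The only pairwise stable matching joins the four agents to their outside partners, so FILI gives each of them $1$. By leaving and alternating between the two matchings of the ring, each obtains $5.05$.

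## IV. Extensions

**Retaining the payoffs of FILI.** The planner can use the FILI matching in odd slots and SOP in even slots. MTBB is optimal in both parts, so it remains dominant. The outcome is $192L^2$-stable, and every agent keeps at least half of her FILI utility.

**General payment and cost functions.** Theorems 1(1), 2 and 4 do not use the quadratic forms. It is enough that both stage utilities are nondecreasing in effort and positive at maximum effort, and that each client's utility is an increasing function of output.

## V. Conclusion

When every pairing is profitable and defectors can rotate, permanent matches offer no stability guarantee. Two alternating matchings give factor $2$, while nearly exact stability can require a nearly linear period.

Two gaps remain. The infimum of the factors attainable with a period independent of $N$ lies in $[5/4,2]$, and we have not determined it. The best factor attainable in dominant strategies lies between a constant above $1$ and $O(\log^2N)$.

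## VI. Appendix

**Table I. Comparison with the closest works.**

| Work | Stability notion | Matchings needed for stability | Hidden effort |
|---|---|---|---|
| [1] | Coalitions, under monotonicity | One | Yes |
| [3], [4] | Exact core with time shares | No sublinear bound | No |
| [5] | Pairs | One | No |
| This work | Approximate core with time shares | Two for factor $2$; $N^{1-\Theta(\varepsilon)}$ for $1+\varepsilon$ | Theorems 4 and 5 |

### A. Two lemmas

We describe hard instances by nonnegative tables $u$, in which unspecified entries are zero.

**Lemma 1.** Suppose that no plan in a compact family is $c$-stable for a nonnegative table $u$. Then the same holds in some market of the same size satisfying Assumption A.

*Proof.* Blocking by a fixed $(\mathcal X,z')$ is an open condition on $(u,z,c)$, so stability is a closed condition. By compactness, the hypothesis holds for all nearby tables. Choose one with positive, distinct entries. Rescaling an agent's utilities does not affect stability.

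Take $\alpha=1/2$, efforts in $\{0,1\}$, and distinct qualities $g(x)\in[1,2]$. Scale the clients' values below $1/2$, and define $\boldsymbol F(i,x)\in(0,1)$ by
$$g(x)\big(\boldsymbol F(i,x)-\boldsymbol F(i,x)^2/2\big)=u(x,i).$$
Then scale the workers' values so that $\boldsymbol C(i,x):=g(x)\boldsymbol F(i,x)^2/2-u(i,x)$ is positive. This market realizes the table. ∎

An *anchor* of $a$ is an agent on the other side who values $a$ at $1$, values nobody else, and is valued by nobody else.

**Lemma 2.** If $a$ values an anchor of hers at $o>0$, then $U_a(z)\ge o/c$ in every $c$-stable plan $z$.

*Proof.* Otherwise the two spend less than $1/c$ of the time together, and they $c$-block. ∎

### B. Proof of Theorem 1

*Part 1.* Let $a_1$ be any client. Given $a_1,\dots,a_m$, let $a_{m+1}$ be the favorite of $a_m$ among the unlisted agents on the other side. The sides have equal size, so this path visits everyone. Alternate between its odd and even edges.

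In any coalition, let $a_m$ be the earliest member. If $m=2N$, she is alone and earns zero. Otherwise each possible partner is worth at most $u(a_m,a_{m+1})\le2U_{a_m}$ to her. So the coalition does not $2$-block.

*Part 2.* Take clients $y_1,y_2$ and disjoint sets $\mathcal J_1,\mathcal J_2$ of $k+1$ workers each. Give each of these agents one anchor, valued at $1$. For $j\in\mathcal J_r$, set $u(y_r,j)=H$ and $u(j,y_{3-r})=H^2$, with $H$ large.

Suppose a $k$-rotation is $c$-stable. By Lemma 2, each of these agents earns at least $1/c>1-1/k$. One who meets nobody she values above $1$ is therefore *tied*: she spends all $k$ slots with her anchor.

If $y_r$ meets a member of $\mathcal J_{3-r}$, she earns at most $H(1-1/k)$. If not, all of $\mathcal J_{3-r}$ are tied. Then $y_{3-r}$ is tied, hence all of $\mathcal J_r$ are tied, and hence $y_r$ is tied. In either case,
$$U_{y_r}\le\max\{1,H(1-1/k)\}.$$

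Some $j_r\in\mathcal J_r$ never meets $y_{3-r}$, and so earns at most $1$. Put $z'(y_r,j_r)=1-1/H$ and $z'(y_{3-r},j_r)=1/H$ for $r=1,2$. The two clients earn $H-1$ and the two workers earn $H$. Since $c(1-1/k)<1$, they $c$-block for large $H$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

Put $c=1+\varepsilon$, $s=1+2\varepsilon$ and $\kappa=1+3\varepsilon/4$. For $r\in(0,1]$ we have $r-r^s\le(s-1)r\ln(1/r)\le3\varepsilon/4$, and so
$$1+r\le\kappa(1+r^s).\tag{1}$$
Choose $\eta\in(0,1)$ such that $\Delta:=c/((1+\eta)^2\kappa)-1>0$. Set
$$K=5+4(2N/\Delta)^{1/s},\qquad k=\lceil(2K+2)(1+1/\eta)\rceil=O_\varepsilon(N^{1/s}).$$

**Step 1: prices for capped utilities.** Let $u_{min}$ and $u_{max}$ be the extreme entries of $u$. Consider the box of variables
$$z(a,b)\in[0,2],\qquad t_a\in[u_{min}/K,\,4Nu_{max}],\qquad p_a\in[1,\,3N/\eta].$$
Here $t_a$ is a utility target and $p_a$ is a price for $a$'s time. Define
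$$R(a,b)=\min\{u(a,b)/t_a,\,K\},\qquad G_a=\sum_bz(a,b)R(a,b),\qquad T_a=\sum_bz(a,b),$$
$$S_{ab}=p_aR(a,b)+p_bR(b,a)-(1+\eta)(p_a+p_b).$$
Map $(z,t,p)$ to the set of points $(z',t',p')$ in the box that maximize
$$\sum_{\{a,b\}}z'(a,b)S_{ab}+\sum_at'_a(G_a-1)+\sum_ap'_a(T_a-1).$$
The coefficients are continuous, so Kakutani's theorem gives a fixed point.

At this point, $G_a>1$ would force $t_a=4Nu_{max}$ and hence $G_a\le1/2$. So $G_a\le1$. If $G_a<1$, then $t_a=u_{min}/K$, and $R(a,b)=K$ for every $b$. Therefore
$$R(a,b)<K\text{ for some }b\quad\Longrightarrow\quad G_a=1.\tag{2}$$

Each product $z(a,b)S_{ab}$ is nonnegative. Summing them gives
$$0\le\sum_ap_a\big(1-(1+\eta)T_a\big).$$
An agent with $T_a<1$ has $p_a=1$ and contributes at most $1$. Every other agent contributes at most $-\eta p_a$. If some $T_a>1$, then $p_a=3N/\eta$, and the sum is negative. Hence $z$ is a plan. In particular $z(a,b)<2$, which gives
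$$p_aR(a,b)+p_bR(b,a)\le(1+\eta)(p_a+p_b)\quad\text{for all pairs}.\tag{3}$$

**Step 2: rounding.** We use the following theorem of Karp et al. [13]. Suppose that in every column of a real matrix $A$, the positive entries sum to at most $d$ and the negative entries sum to at least $-d$. Then each coordinate of any real vector $v$ can be rounded up or down so that the result $\hat v$ satisfies $A\hat v\le Av+d\mathbf 1$.

Apply it to $v=(k-2)z$, with two rows for each agent $a$. One has entries $1$ on the pairs containing $a$, and the other has entries $-R(a,b)/K$ on those pairs. We may take $d=2$, and we obtain
$$\sum_b\hat v(a,b)\le k,\qquad\sum_b\hat v(a,b)R(a,b)\ge(k-2)G_a-2K.$$
Thus $\hat z=\hat v/k$ is a $k$-rotation, and
$$G_a=1\quad\Longrightarrow\quad U_a(\hat z)\ge t_a/(1+\eta).\tag{4}$$

**Step 3: stability for the true utilities.** Suppose $\mathcal X$ $c$-blocks $\hat z$ with a plan $z'$. Let $P=\max_{a\in\mathcal X}p_a$, and call $a\in\mathcal X$ *heavy* if $p_a>4P/K$. A member with price $P$ is heavy.

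For heavy $a$ and any $b\in\mathcal X$ on the other side, (3) gives $R(a,b)\le4P/p_a<K$. Such a $b$ exists because $U_a(z')>0$. By (2) and (4),
$$\sum_bz'(a,b)R(a,b)=U_a(z')/t_a>c/(1+\eta).\tag{5}$$

For any pair with $p_a\ge p_b$, inequalities (3) and (1) give
$$p_a^sR(a,b)+p_b^sR(b,a)\le(1+\eta)p_a^{s-1}(p_a+p_b)\le(1+\eta)\kappa\,(p_a^s+p_b^s).$$
Multiply by $z'(a,b)$ and sum over pairs. Let $Q\ge P^s$ be the sum of $p_a^s$ over heavy agents. By (5),
$$\frac{c}{1+\eta}\,Q\le(1+\eta)\kappa\big(Q+2N(4P/K)^s\big).$$
Hence $\Delta\le2N(4/K)^s$, contrary to the choice of $K$. ∎

### D. Proof of Theorem 3

Put $c=1+\varepsilon$ and $\sigma=1-1/c<1/5$. Let $\gamma=\min\{3\varepsilon,\varepsilon+1/4\}$, so that $2\varepsilon<\gamma<1/2$. Define
$$\beta=2(1-\gamma)\in(1,2),\qquad\mu=\tfrac12\big(\varepsilon/\gamma+\tfrac12\big)<\tfrac12,\qquad B=1+\frac2{1-2\mu}.$$

**The market.** Take an odd $D\ge3$ with $\varepsilon/\gamma+1/D\le\mu$. The layers $\mathcal A_0,\dots,\mathcal A_D$ consist alternately of clients and workers. Their sizes are
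$$n_D=\left\lceil\frac{2^{D+1}\exp(B(\varepsilon D+3))}{1-2\mu}\right\rceil,\qquad n_j=\lceil n_{j+1}/\beta\rceil.$$
Each member of a layer has one anchor, valued at $1$. For $j<D$, members of $\mathcal A_j$ value all members of $\mathcal A_{j+1}$ at $3/2$. Members of $\mathcal A_D$ value all members of $\mathcal A_0$ at $H=6n_D/(1-2\mu)$.

Let $k=\lfloor\sigma n_D/n_0\rfloor$. Suppose that $z$ is $c$-stable and gives every agent at most $k$ partners. We construct a blocking coalition.

**Step 1: no layer is well off.** For $j\ge1$, let $f_j$ be the total time between $\mathcal A_{j-1}$ and $\mathcal A_j$, divided by $n_j$. Put $f_0=0$. For $j<D$, let $\bar U_j$ be the average utility in $\mathcal A_j$. Compared with time at an anchor, time with the layer above loses $1$ per unit and time with the layer below gains $1/2$. Lemma 2 and $n_{j+1}\le\beta n_j$ give
$$1-\sigma\le\bar U_j\le1-f_j+(1-\gamma)f_{j+1}.\tag{6}$$

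Call a member of $\mathcal A_D$ *unpaid* if she never meets $\mathcal A_0$. All but at most $kn_0\le\sigma n_D$ members are unpaid. An unpaid agent earns at most $1$, and by Lemma 2 she spends at least $1-\sigma$ with her anchor. Hence $f_D\le2\sigma\le\sigma/\gamma$.

By (6), $f_j\le\sigma+(1-\gamma)f_{j+1}$, so $f_j\le\sigma/\gamma$ for all $j$. Using (6) again,
$$1\le c\,\bar U_j\le1+\varepsilon/\gamma,\qquad\sum_{j<D}(\bar U_j-1)\le f_D\le1.$$
Put $x_j=c\,\bar U_j-1+1/D$ for $j<D$, and $x_D=0$. Then
$$0\le x_j\le\mu,\qquad\sum_jx_j\le\varepsilon D+3.\tag{7}$$

**Step 2: choosing the coalition.** For $a\in\mathcal A_j$ with $j<D$, let
$$d_a=\tfrac23\big(cU_a(z)+1/D\big)\ge\tfrac23.$$
Spending time $d_a$ with the next layer gives $a$ more than $cU_a(z)$. For $a\in\mathcal A_D$, put $d_a=2/3$. The average of $d_a$ over layer $j$ is $\bar d_j=\frac23(1+x_j)$.

By Markov's inequality applied to $d_a-2/3$, at least $(1-2\mu)n_j$ members of layer $j$ have $d_a<1$. Also, at least $(1-2\mu)n_D$ members of the last layer are unpaid, since $1-2\mu\le1/2<1-\sigma$.

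Define $m_0=1$ and $m_{j+1}=\lceil r_jm_j\rceil$, where
$$r_j=\frac{\bar d_j}{1-\bar d_{j+1}}=\frac{2(1+x_j)}{1-2x_{j+1}}\ge2.$$
We have $m_{j+1}+1\le r_j(m_j+1)$ and $\ln(r_j/2)\le x_j+2x_{j+1}/(1-2\mu)$. By (7),
$$m_D\le2^{D+1}\exp(B(\varepsilon D+3))\le(1-2\mu)n_D.$$
Since $m_j\le2^{j-D}m_D$ and $n_j\ge\beta^{j-D}n_D$, we get $m_j\le(1-2\mu)n_j$ for every $j$.

From each layer $j<D$, select the $m_j$ agents with the smallest $d_a$. They all have $d_a<1$, and their average is at most $\bar d_j$. From layer $D$, select $m_D$ unpaid agents.

**Step 3: the blocking plan.** Each selected agent $b$ in layer $j+1$ offers time $1-d_b$ to the selected agents in layer $j$. The total offer is at least $m_{j+1}(1-\bar d_{j+1})\ge m_j\bar d_j$. So each selected $a$ in layer $j$ can be given exactly $d_a$, and she earns more than $cU_a(z)$.

The single selected agent in layer $0$ has at least $(1-2\mu)/3$ of her time left. She divides that amount equally among the selected agents in layer $D$, each of whom has at least $2/3$ of her time free. Each of them earns at least $2>c$. The selected agents therefore $c$-block $z$, a contradiction.

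Plans with at most $k$ partners per agent form a compact set, so Lemma 1 applies.

**Step 4: the exponent.** The number of workers is $\sum_jn_j=\Theta_\varepsilon\big((2\exp(B\varepsilon))^D\big)$. Also $n_0=O_\varepsilon(n_D\beta^{-D})$, so $k=\Omega_\varepsilon(\beta^D)$.

For a given large $N$, take the largest odd $D$ that fits. Before applying Lemma 1, pad the table with agents who value nobody and are valued by nobody. This proves the theorem with
$$\theta(\varepsilon)=\frac{\ln\beta}{\ln2+B\varepsilon}>0.$$
For $\varepsilon\le1/8$ we have $\gamma=3\varepsilon$, $\mu=5/12$ and $B=13$. Then
$$1-\theta\le\frac{13\varepsilon-\ln(1-3\varepsilon)}{\ln2}\le\frac{17.8\,\varepsilon}{\ln2}<26\varepsilon.\qquad∎$$

### E. Proof of Theorem 4

We use two sets of known facts about worker-proposing G-S.

- **(G1)** Truthful ranking is dominant for workers [14], [15]. Moving a worker up in the rankings of tasks, with all else fixed, does not worsen her assignment [16].
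- **(G2)** Adding a task harms no worker, and adding a worker helps no other worker [17, Theorem 2.25].

**Dominance.** Fix a worker $j$ and a lottery outcome. The other workers' assessed outputs and reports do not depend on her actions. If she is in no group, she gets nothing whatever she does. If she is in a group of round $\ell$, her outputs and report are not used earlier, so she cannot affect $\mathcal T_\ell$.

If she is a server, (G1) shows that maximum outputs and a truthful ranking are optimal. If she is a picker, she affects neither the eligibility of other pickers nor the picks before her turn. She prefers every task to being unmatched, so by (G1), MTBB makes her eligible whenever any behavior does. It then gives her the best available task.

The first two phases do not contribute to the limit of means. Later outputs do not affect the schedule, so maximum effort is optimal afterwards. Averaging over lottery outcomes proves dominance.

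From now on, all workers follow MTBB.

**Step 1: the effect of small changes.** Rankings are complete, so $|M(\mathcal B,\mathcal T)|=\min\{|\mathcal B|,|\mathcal T|\}$. Together with (G2), this gives, for $j\notin\mathcal B$,
$$|M(\mathcal B,\mathcal T)\,\triangle\,M(\mathcal B,\mathcal T')|\le|\mathcal T\triangle\mathcal T'|,\qquad\big|\big(M(\mathcal B,\mathcal T)\,\triangle\,M(\mathcal B+j,\mathcal T)\big)\cap\mathcal B\big|\le1.\tag{8}$$

Adding one eligible picker increases the final vector of pick counts by a unit vector. Indeed, this is the difference just after her turn. Each later picker either makes the same pick in both runs, or finds the task with the extra pick full and moves the difference to another task. Averaging over $\tau_\ell$ gives
$$\mathbb E|\mathcal T_{\ell+1}|=\tfrac12\mathbb E|\mathcal J_\ell|,\qquad\mathbb E|\mathcal T_{\ell+1}\triangle\mathcal T'_{\ell+1}|\le\tfrac12\mathbb E|\mathcal J_\ell\triangle\mathcal J'_\ell|\tag{9}$$
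for two runs that share their thresholds.

Given the earlier rounds, each remaining worker is equally likely to join $\mathcal B_\ell$ and $\mathcal P_\ell$, independently of the others. So, conditionally on those rounds, any function $\varphi$ satisfies
$$\mathbb E\sum_{i\in\mathcal P_\ell}\varphi(i,\mathcal B_\ell+i)=\mathbb E\sum_{i\in\mathcal B_\ell}\varphi(i,\mathcal B_\ell).\tag{10}$$

**Step 2: one worker has little influence.** Let $\Pr_j$ be the law of the lottery conditioned on $j$ joining no group. Identity (10) holds under this law too. It gives $\mathbb E|\mathcal J_\ell|=\mathbb E|M(\mathcal B_\ell,\mathcal T_\ell)|\le\mathbb E|\mathcal T_\ell|$. By (9), every task $y$ satisfies
$$\Pr\nolimits_j(y\in\mathcal T_{L+1})\le N2^{-L}\le\tfrac14.\tag{11}$$

Couple a run under $\Pr_j$ with the run, marked by primes, in which $j$ is placed in a given group of round $m$. The two runs agree on $\mathcal T_1,\dots,\mathcal T_m$. We have $\mathbb E|\mathcal J_m\triangle\mathcal J'_m|\le1$. This is immediate if $j$ is a picker, and it follows from (10) and (8) if she is a server.

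For $\ell>m$, (10) and (8) give $\mathbb E|\mathcal J_\ell\triangle\mathcal J'_\ell|\le\mathbb E|\mathcal T_\ell\triangle\mathcal T'_\ell|$. By (9), $\mathbb E|\mathcal T_\ell\triangle\mathcal T'_\ell|\le2^{m-\ell}$, and these terms sum to at most $1$.

Define
$$h(x)=\sum_{\ell=1}^L\Pr(x\in\mathcal T_\ell),\qquad h_j(x)=\sum_{\ell=1}^L\Pr\nolimits_j(x\in\mathcal T_\ell).$$
Worker $j$ joins a group with probability $1/4$, so
$$\sum_x|h(x)-h_j(x)|\le\tfrac14.\tag{12}$$

**Step 3: stability.** Suppose $\mathcal X$ $c$-blocks the outcome, where $c=96L^2$. Let $x$ be a client in $\mathcal X$ with the largest $h(x)$. Since $x$ gains, some worker $j\in\mathcal X$ has $u(x,j)>cU_x$. Since $j$ gains, some client $y\in\mathcal X$ has $u(j,y)>cU_j$.

By (12), $h_j(x)-h_j(y)\ge-1/4$. Using $y\in\mathcal T_1$ and (11),
$$\sum_{\ell=1}^L\Pr\nolimits_j\big(x\in\mathcal T_\ell,\ y\notin\mathcal T_{\ell+1}\big)\ \ge\ h_j(x)-h_j(y)+1-\Pr\nolimits_j(y\in\mathcal T_{L+1})\ \ge\ \tfrac12.\tag{13}$$

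Consider a run without $j$ in which $x\in\mathcal T_\ell$ and $y\notin\mathcal T_{\ell+1}$. There are two cases.

- Suppose $j\notin M(\mathcal B_\ell+j,\mathcal T_\ell)$. If $j$ is placed in $\mathcal B_\ell$, she is unmatched. By the stability of G-S, $x$ then gets a ticket from a worker ranked above $j$. It is worth at least $u(x,j)$ to $x$.
- Suppose $j\in M(\mathcal B_\ell+j,\mathcal T_\ell)$. If $j$ is placed in $\mathcal P_\ell$, she is eligible. Task $y$ was picked at most once without her, so it is available at her turn. Her ticket is worth at least $u(j,y)$ to her.

Each placement has probability $q$, and a ticket is a time share of $1/(3L)$. By (13),
$$\frac{U_x}{u(x,j)}+\frac{U_j}{u(j,y)}\ge\frac{q}{3L}\cdot\frac12=\frac1{48L^2}=\frac2c.$$
Both terms on the left are less than $1/c$, a contradiction. ∎

### F. Proof of Theorem 5

Take workers $1,2$ and clients $y_1,y_2$, each with five anchors, so that $N=12$. Set $u(i,y_i)=1$ and $u(y_i,3-i)=2$. The two clients value their anchors at $1$, and worker $i$ values hers at $o_i$. Consider the three profiles
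$$(o_1,o_2)=(\tfrac14,\tfrac14),\quad(\tfrac7{10},\tfrac14),\quad(\tfrac14,\tfrac7{10}).$$

Suppose the theorem fails, so that there are mechanisms with factors tending to $1$. Approximate the three tables by markets as in Lemma 1, with the same productivities and the same scaling. The markets differ only in the costs of workers $1$ and $2$. A worker can imitate a type with different costs, and with binary effort the frequencies of work form a plan.

Pass to a limit along a subsequence. We obtain a $1$-stable plan for each profile. Moreover, at $(\frac14,\frac14)$, neither worker prefers the plan for the profile in which her own value is $\frac7{10}$.

Write $t_i=z(i,y_i)$ and $s_i=z(i,y_{3-i})$. The gains of worker $i$ and client $y_i$ over their anchor values are at most
$$(1-o_i)t_i-o_is_i\qquad\text{and}\qquad s_{3-i}-t_i,\tag{14}$$
with equality if all remaining time is spent with anchors. By Lemma 2, these four quantities are nonnegative.

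At $(\frac14,\frac14)$, we have $t_1+t_2\le s_1+s_2$, and these two sums total at most $2$. Hence
$$U_1+U_2\le\tfrac12+\tfrac12(t_1+t_2)\le1.\tag{15}$$

At $(\frac7{10},\frac14)$, nonnegativity of (14) gives
$$t_2\le s_1\le\tfrac37t_1,\qquad t_1\le s_2\le3t_2\le\tfrac97t_1.\tag{16}$$
We claim that $t_1+s_2=1$. Otherwise, add to $(t_1,t_2,s_1,s_2)$ the positive multiple of $(30,11,12,31)$ that makes $t_1+s_2=1$. All four quantities in (14) strictly increase, so (16) still holds. It gives $t_1\le\frac12$, $s_2\le\frac9{16}$ and $t_2\le s_1\le\frac3{14}$.

Each of $1$, $2$ and $y_2$ then has more than $1/5$ of her time left. She spends it with her least-used anchor, who had at most $1/5$ before. These three anchors and the four agents block, which proves the claim.

By the claim and (16), $t_1\ge7/16$. Let $w$ be the time worker $1$ spends with anchors. Lemma 2 gives $t_1+\frac7{10}w\ge\frac7{10}$. To a worker with $o_1=\frac14$, this plan is therefore worth
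$$t_1+\tfrac w4\ge\tfrac14+\tfrac9{14}t_1\ge\tfrac{17}{32}.$$
So $U_1\ge17/32$ at $(\frac14,\frac14)$, and by symmetry $U_2\ge17/32$. This contradicts (15). ∎

## References

[1] K. Ahuja and M. van der Schaar, "Dynamic matching and allocation of tasks," arXiv:1602.02439.

[2] E. Damiano and R. Lam, "Stability in dynamic matching markets," *Games and Economic Behavior*, 2005.

[3] H. Scarf, "The core of an N person game," *Econometrica*, 1967.

[4] V. Manjunath, "Fractional matching markets," *Games and Economic Behavior*, 2016.

[5] I. Caragiannis, A. Filos-Ratsikas, P. Kanellopoulos and R. Vaish, "Stable fractional matchings," arXiv:1902.06698.

[6] J. Gudmundsson, "Sequences in pairing problems," working paper, Lund University.

[7] J. P. Bailey, "Strategic tanking in stable matching markets," arXiv:2610.42105.

[8] D. Drake and S. Hougardy, "A simple approximation algorithm for the weighted matching problem," *Information Processing Letters*, 2003.

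[9] L. Shapley and H. Scarf, "On cores and indivisibility," *Journal of Mathematical Economics*, 1974.

[10] T. Nguyen and R. Vohra, "Near-feasible stable matchings with couples," *American Economic Review*, 2018.

[11] A. Goldberg, J. Hartline and A. Wright, "Competitive auctions and digital goods," *SODA*, 2001.

[12] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, 2001.

[13] R. Karp, F. Leighton, R. Rivest, C. Thompson, U. Vazirani and V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, 1987.

[14] L. Dubins and D. Freedman, "Machiavelli and the Gale–Shapley algorithm," *American Mathematical Monthly*, 1981.

[15] A. Roth, "The economics of matching: Stability and incentives," *Mathematics of Operations Research*, 1982.

[16] M. Balinski and T. Sönmez, "A tale of two mechanisms: Student placement," *Journal of Economic Theory*, 1999.

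[17] A. Roth and M. Sotomayor, *Two-Sided Matching*, Cambridge University Press, 1990.
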